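# Exact Accuracy–Sparsity Limits for Polynomial-Time Learning-to-Rank under Almost-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse learning-to-rank replaces the number of features by the $\ell_1$ norm, so its guarantees depend on the norm $r$ of a good ranker instead of its sparsity. We ask how much an efficient learner can gain when an optimal ranker uses only $\mathrm{polylog}(m)$ of the $m$ features. Our lower bounds assume the randomized Almost-Exponential Time Hypothesis. They hold for large $r$, provided that $r^2$ (or $r^2/\epsilon$ for accuracy $\epsilon$) is at most $\exp((\log m)^{1-\gamma})$ for a fixed $\gamma>0$. 1) For Gaussian features and a budget of $cr^2$ features per document, with $c$ fixed, we determine the best worst-case accuracy attainable in polynomial time. It equals that of sorting by the ideal score plus Gaussian noise of variance $1/c$. This holds for NDCG, average precision, and every other monotone metric on lists of fixed length, even for nonlinear rankers that read features adaptively. 2) For linear rankers, features in $[0,1]$, and the pairwise squared hinge loss, the number of features needed to reach a small excess loss $\epsilon$ efficiently is $r^2/\epsilon$, with leading constant exactly one. 3) Even when bounded data are perfectly separated by a sparse ranker, every efficient learner whose ranker reads $o(r^2/\log m)$ features can be held to chance accuracy.

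**Index Terms**—Learning-to-rank, sparse models, feature selection, Fenchel duality, hardness of approximation

## 1 Introduction

A ranking system pays for each feature that it computes on each document. One would therefore like the most accurate ranker that reads at most $N$ features. Lai, Pan, Liu, Lin, and Wu [1] approach this problem through an $\ell_1$ constraint of radius $r$. Their FenchelRank algorithm adds at most one feature per iteration and reaches accuracy $\epsilon$ within $16r^2/\epsilon$ iterations.

Their motivation is that a few features often carry a ranking. Their bound, however, is the same whether the best ranker uses ten features or a million. This leaves the basic question open: how much accuracy does sparsity give to an efficient learner? A complete answer must also cover trees and cascades, which are nonlinear and read different features on different documents.

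A simple example provides the benchmark. Let a document have a standard Gaussian ideal score $s$, and let every feature be $s/r$ plus independent standard Gaussian noise. Reading $N=cr^2$ features amounts to observing $\sqrt c\,s+\zeta$ with $\zeta$ standard Gaussian. The best ranker then misorders a pair of documents with probability

$$\frac1\pi\arctan\frac{r}{\sqrt N}.\tag{1}$$

This is about 47 percent at $c=0.01$, 25 percent at $c=1$, and 3 percent at $c=100$. In this example no good sparse ranker exists. We show that (1) remains the exact limit for polynomial-time learners when a *perfect* ranker with polylogarithmically many features does exist.

Our contributions are as follows. All lower bounds assume randomized Almost-ETH and the parameter range in Definition 4.

1. We determine the whole accuracy–sparsity curve for Gaussian features, for all monotone metrics on lists of fixed length (Theorem 1). A rounded $\ell_1$ solution attains it, and no efficiently learned adaptive or nonlinear ranker exceeds it in the worst case.
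2. We determine the sharp threshold for the objective of [1] (Theorem 2). For large $r$ and small $\epsilon$, a linear ranker with $(1+\eta)r^2/\epsilon$ features can be found efficiently, and one with $(1-\eta)r^2/\epsilon$ features cannot.
3. For separable data in $[0,1]^m$, we show that $\Omega(r^2/\log m)$ features are needed even to beat chance efficiently (Theorem 3).

The upper bounds use a classical sampling argument. The new results are the matching lower bounds.

## 2 Related Work

Two classes of results concern the tradeoff between sparsity and accuracy.

The first class bounds sparsity by the $\ell_1$ norm. FenchelRank is a Frank–Wolfe method [2] derived from the framework of Shalev-Shwartz and Singer [3]. Maurey's sampling argument [4] gives bounds of the same order. Shalev-Shwartz, Srebro, and Zhang [5] develop both approaches and prove lower bounds, and Freund [6] proves a related lower bound for boosting. These lower bounds do not address the computational cost of finding a sparse predictor among explicitly given features.

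The second class concerns that cost, and has two streams.

1. The first stream bounds approximation ratios. Natarajan [7] proved that the exact problem is NP-hard, and Amaldi and Kann [8] proved inapproximability. Foster, Karloff, and Thaler [9] rule out a ratio of $2^{\log^{1-\gamma}m}$ for sparse regression, even with residual error, unless NP has randomized quasipolynomial-time algorithms. Foster, Kale, and Karloff [10] treat an online version.
2. The second stream concerns conditioning. It includes the restricted eigenvalue lower bound of Zhang, Wainwright, and Jordan [11] and the condition-number barrier of Lin, Mirrokni, and Woodruff [12].

Neither stream identifies the accuracy attainable for a given norm and feature budget. Our complexity assumption is stronger than that of [9].

Our reduction borrows several ideas. The graph of partial assignments and its biclique count are due to Manurangsi [13], and Chalermsook et al. [14] subsample it to remove bicliques. Manurangsi, Rubinstein, and Schramm [15] separate cliques from locally sparse graphs under a planted clique assumption. Obtaining a linear dependency on a clique by counting dimensions is familiar from rigidity theory and matrix completion [16]. We compare rankers through simulation of experiments, in the sense of Blackwell [17].

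## 3 Notations

We follow [1] where possible. Logarithms are natural, $(z)_+=\max(0,z)$, and $\|w\|_0$ counts nonzero coordinates. Table 1 lists the main symbols.

**TABLE 1. List of Notations**

| Notation | Meaning |
|---|---|
| $m$, $p$ | numbers of features and of training pairs |
| $K\in[-1,1]^{p\times m}$ | pairwise matrix, with rows "preferred minus other document" |
| $r$ | bound on the $\ell_1$ norm of an optimal ranker |
| $N$ | number of features read per document |
| $L$ | number of documents in a test query |
| $n$ | number of variables of a 3CNF formula |

## 4 Problem Statement

The objective of [1] is

$$\Phi(w)=\frac1p\sum_{l=1}^p\big(1-(Kw)_l\big)_+^2 .\tag{2}$$

Every $K\in[-1,1]^{p\times m}$ arises from features in $[0,1]$: let query $l$ consist of the two documents $(\mathbf 1\pm K_l)/2$. To study ranking metrics and nonlinear rankers, we use the following definitions.

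**Definition 1.** *A* ranker with budget $N$ *is a randomized $\mathrm{poly}(m)$-time procedure that reads at most $N$ features of each document in a query and outputs an ordering. Each read may depend on all earlier reads in the query. An* efficient learner *draws training data and outputs such a ranker in time $\mathrm{poly}(m)$.*

**Definition 2.** *In a* Gaussian task*, documents are independent draws $x\sim\mathcal N(0,\Sigma)$ with all $\Sigma_{jj}\le1$. The ideal score $s=\langle w^*,x\rangle$ has variance one, and $\|w^*\|_1\le r$. Training pairs are labeled by the order of their ideal scores.*

**Definition 3.** *A* monotone metric *is a measurable function $u:\mathbb R^L\to[0,1]$ of the ideal scores in ranked order. It must not decrease when two entries are exchanged so that the larger comes first. For independent standard Gaussians $s_i,\zeta_i$, let $V_u(c)$ be the expected value of $u$ when documents are sorted by $\sqrt c\,s_i+\zeta_i$. Let $V_u(\infty)$ correspond to sorting by $s_i$.*

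Pairwise accuracy is a monotone metric. So are NDCG at any cutoff and average precision, whenever relevance grades are nondecreasing in the ideal score.

**Definition 4.** *A rational-valued function of $m$ is* in range *if it is computable in time $\mathrm{poly}(m)$ and is eventually at most $\exp((\log m)^{1-\gamma})$ for some fixed $\gamma\in(0,1)$.*

The parameters $r(m)$ and $\epsilon(m)$ are always rational and computable in time $\mathrm{poly}(m)$. Real data are accessed to polynomially many bits. Our reductions sample Gaussians accurately enough that the observed data are within total variation distance $o(1)$ of their exact law.

We use the randomized form of a hypothesis from [13]. It is weaker than the Exponential Time Hypothesis, which [13] reports to have been refuted and which we do not use.

**Hypothesis (randomized Almost-ETH).** *For every $\beta>0$, no bounded-error randomized algorithm decides 3SAT on $n$ variables in time $O(2^{n^{1-\beta}})$.*

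The sparsification lemma [18] and Dinur's PCP theorem [19] give the following consequence. Both reductions are deterministic, so they apply to randomized algorithms as well.

**Lemma 1 ([13], Lemma 4 and Theorem 6).** *There are constants $\epsilon_0>0$ and $\Delta$ with the following property. Consider 3CNF formulas on $n$ variables, each occurring in at most $\Delta$ clauses. Call a formula* far *if every assignment violates at least $\epsilon_0n$ clauses. Under the Hypothesis, for every $\beta>0$, no randomized algorithm distinguishes satisfiable from far formulas in time $2^{O(n^{1-\beta})}$.*

## 5 Our Construction

### 5.1 Overview

Each feature will be a weak signal plus noise, and a unit vector $z_S$ will describe its noise. If the formula is satisfiable, polylogarithmically many noise vectors cancel exactly. If it is far, any $N$ features are barely more informative than $N$ features with independent noise.

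**Algorithm 1.** Construction of the noise vectors

**Input:** a formula on $n$ variables, a constant $\beta\in(0,1/6)$, and a constant integer $t\ge2$.

**Initialize:** let $q$ be the power of two in $[n^{-\beta},2n^{-\beta})$. Put $P_0=(1-q/2)^n$, $\ell=n^7$, $D=n^6$, and $M=\lceil2\ell/P_0\rceil$.

1. Draw $M$ independent partial assignments. Each variable is independently set to $0$ with probability $q/2$, set to $1$ with probability $q/2$, and otherwise left unassigned.
2. Form a graph $\Gamma$ on these $M$ draws. Join two draws if they are consistent and their union violates no clause.
3. Give each vertex $v$ an independent uniform vector $a_v\in\{\pm1\}^D$.
4. Index the $m=M^t$ features by $t$-tuples of vertices. Let $\mathcal S$ be the set of tuples whose distinct entries are pairwise adjacent. Features outside $\mathcal S$ are identically zero.
5. For $S\in\mathcal S$, let the *face* $S^{(i)}$ be $S$ with its $i$th entry replaced by a hole. In a space with one block $\mathbb R^D$ per face, let $z_S$ equal $a_{S_i}/\sqrt{tD}$ in block $S^{(i)}$ for $i=1,\dots,t$, and zero elsewhere.

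Here $\log m=\Theta(n^{1-\beta})$, so $\mathrm{poly}(m)$ time is $2^{O(n^{1-\beta})}$ time. For large $n$,

$$n^{5/6}\le\log m\le n,\qquad \ell^t\le(\log m)^{9t}.\tag{3}$$

### 5.2 Properties of the Graph

**Lemma 2.** *Let $H=\exp(n^{1-5\beta})$. The following statements hold with probability $1-o(1)$.*

1. *If the formula is satisfiable, $\Gamma$ has a clique of size $\ell$.*
2. *If it is far, every nonempty set of at most $H$ vertices contains a vertex with fewer than $n$ neighbors in that set.*

**Proof.** A draw agrees with a fixed satisfying assignment with probability $P_0$. Such draws form a clique, so the first statement follows from the Chernoff bound.

For the second statement, put

$$\lambda=\frac{\epsilon_0}{24\Delta},\qquad \kappa=e^{\lambda q^2n/4},\qquad d=\Big\lceil\frac8{\lambda q^2}\Big\rceil,\qquad M'=\Big\lfloor\frac\kappa{P_0}\Big\rfloor .$$

Let $\Gamma'$ be the same random graph on $M'\ge M$ draws. Then $\Gamma$ has the law of the subgraph of $\Gamma'$ induced by a uniformly random set of $M$ vertices.

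*Step 1: $\Gamma'$ contains no complete bipartite graph with $d$ vertices on each side.* This step adapts [13, Lemma 9]. Suppose that $U,W$ are the two sides of such a subgraph. Let $\Lambda,\Lambda'$ be the sets of variable–value pairs used on these sides, and let $X$ be the set of variables occurring in both. By consistency, each variable in $X$ has a single value, common to $\Lambda$ and $\Lambda'$.

For a fresh draw $v$, the product $\Pr[v\subseteq\Lambda]\Pr[v\subseteq\Lambda']$ factors over variables. A variable in $X$ contributes $(1-q/2)^2$. Any other variable contributes at most

$$1-q\le(1-q/2)^2e^{-q^2/4}.$$

If $n-|X|\ge\epsilon_0n/(2\Delta)$, the product is therefore at most $P_0^2e^{-\lambda q^2n}$.

Otherwise, the common values violate at least $\epsilon_0n/2$ clauses lying inside $X$. Among these, fix at least $\epsilon_0n/(6\Delta)$ clauses with disjoint variables. Mark two variables in each, or one if the clause has only one. No vertex of $U$ assigns all marked variables of a clause, because some vertex of $W$ assigns the remaining variable, if there is one. Given $v\subseteq\Lambda$, the variables of $X$ are assigned independently, each with probability at least $q/2$. The restriction on $U$ thus costs a further factor of at most

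$$(1-q^2/4)^{\epsilon_0n/(6\Delta)}\le e^{-\lambda q^2n}.$$

In both cases, the vertices of $U$ and of $W$ must lie in two events, determined by $(\Lambda,\Lambda')$, whose probabilities have product at most $P_0^2e^{-\lambda q^2n}$. There are at most $16^n$ pairs $(\Lambda,\Lambda')$. The probability that the subgraph exists is at most

$$16^n\big(M'^2P_0^2e^{-\lambda q^2n}\big)^d\le16^ne^{-4n}=o(1).$$

*Step 2: subsampling removes all small dense sets.* Fix $\Gamma'$ as in Step 1, so that any $d$ vertices have fewer than $d$ common neighbors. Consider a set of $j\le H$ vertices inducing minimum degree at least $n$. In a random ordering of this set, a vertex has fewer than $d$ earlier neighbors with probability at most $d/n$. Some ordering therefore has at most $jd/n$ such exceptional vertices.

To describe the set, first give the exceptional positions and their vertices. For every other position, give $d$ earlier positions and one of their common neighbors. The number of sets is thus at most

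$$2^j(M')^{jd/n}(dH^d)^j .$$

Each set survives in $\Gamma$ with probability at most $(M/M')^j\le(5\ell/\kappa)^j$. The expected number of survivors is at most

$$\sum_{j\ge1}\Big(\frac{10\,d\,\ell\,H^d(M')^{d/n}}{\kappa}\Big)^j .$$

The numerator has logarithm $O(n^{1-3\beta}+n^\beta)$, whereas $\log\kappa=\Theta(n^{1-2\beta})$. The sum is $o(1)$. □

Call $F\subseteq\mathcal S$ *thin* if the vertices appearing in $F$ can be ordered so that each has fewer than $n$ later neighbors. Subsets of thin sets are thin. Thinness can be tested in polynomial time by repeatedly deleting a vertex of degree less than $n$. In the second case of Lemma 2, every $F$ with $|F|\le H/t$ is thin.

Suppose that $N$ is at most a constant times a function in range with exponent $\gamma$. We then take $\beta=\gamma/6$. By (3), $N\le H/t$ for large $n$. We use this choice in all proofs below.

### 5.3 Constructing the Sparse Ranker

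**Lemma 3.** *Let $\mu=1/(tn^2)$. The following statements hold with probability $1-o(1)$.*

1. *For every set $U$ of two or four vertices, $\big|\frac1D\sum_{j=1}^D\prod_{v\in U}a_{v,j}\big|\le\mu$.*
2. *If the formula is satisfiable, there is a vector $w^\circ$ supported on $\mathcal S$ with*

$$\sum_Sw^\circ_Sz_S=0,\qquad\sum_Sw^\circ_S=1,\qquad\|w^\circ\|_1=1+o(1),\qquad\|w^\circ\|_0\le(\log m)^{9t}.\tag{4}$$

**Proof.** By Hoeffding's inequality, the first statement fails with probability at most $4M^4\exp(-n^2/(2t^2))=o(1)$.

For the second statement, fix a clique $\mathcal C$ of size $\ell$ before drawing the $a_v$. Let $\Pi$ be the orthogonal projector in $\mathbb R^{\mathcal C}$ onto the span of the $D$ vectors $(a_{v,j})_{v\in\mathcal C}$. Negating one $a_v$ preserves the joint law and negates the off-diagonal entries of $\Pi$ in row and column $v$. Hence

$$\mathbb E\,\mathbf 1^T\Pi\mathbf 1=\mathbb E\operatorname{tr}\Pi\le D=o(\ell).$$

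Put $b=(I-\Pi)\mathbf 1$. Then $\sum_vb_va_v=0$ and $\|b\|_1\le\sqrt\ell\,\|b\|_2\le\ell$. By Markov's inequality, $\sum_vb_v=(1-o(1))\ell$ with probability $1-o(1)$. Rescale $b$ to have sum one, and set $w^\circ_S=\prod_ib_{S_i}$ for $S\in\mathcal C^t\subseteq\mathcal S$.

Every block of $\sum_Sw^\circ_Sz_S$ is a multiple of $\sum_vb_va_v=0$. The remaining claims follow from the product form and (3). □

### 5.4 Constructing the Dual Certificate

The next lemma is the source of the exact constants. We assume the first statement of Lemma 3 from now on, and we put

$$A=\frac{t}{t-3/2},$$

which tends to one as $t$ grows.

**Lemma 4.** *For every thin $F$, there is a vector $h$ such that*

$$\langle h,z_S\rangle=1\quad(S\in F),\qquad\|h\|_2^2\le A^2|F|.\tag{5}$$

*Moreover, write its blocks as $h_T=\sqrt{t/D}\,f_T$, and let $\mathcal T_i$ be the set of faces with a hole at position $i$. Then, for every $i$,*

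$$\frac1D\sum_{j=1}^D\Big(\sum_{T\in\mathcal T_i}f_{T,j}^2\Big)^2\le4(A/t)^4|F|^2.\tag{6}$$

For orthonormal $z_S$, the least possible value of $\|h\|_2^2$ would be exactly $|F|$.

**Proof.** Order the vertices as in the definition of thinness. For $S\in F$, let $i(S)$ be the first position holding the earliest vertex of $S$. Say that $S$ *owns* the $t-1$ faces $S^{(i)}$ with $i\ne i(S)$.

If $S$ owns $T$, the missing vertex is either the earliest vertex of $T$ or one of that vertex's later neighbors. Different owners have different missing vertices. The number $n_T$ of owners therefore satisfies

$$n_T\le n,\qquad\sum_Tn_T=(t-1)|F|,\qquad\sum_{T\in\mathcal T_i}n_T\le|F|.$$

For unknown coefficients $\theta\in\mathbb R^F$ and $T\in\mathcal T_i$, define

$$f_T=\sum_{S\text{ owns }T}\theta_S\,a_{S_i}.$$

Then, for $S\in F$,

$$\langle h,z_S\rangle=\frac1D\sum_{i=1}^t\langle f_{S^{(i)}},a_{S_i}\rangle=(t-1)\theta_S+(B\theta)_S,$$

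where the matrix $B$ collects the contributions of owners other than $S$. There are at most $tn$ such contributions, each with a coefficient of magnitude at most $\mu$. Every row of $B$ thus has absolute sum at most $1/n\le1/2$.

By the Neumann series, $((t-1)I+B)\theta=\mathbf 1$ has a solution with $\|\theta\|_\infty\le1/(t-3/2)=A/t$. For this solution,

$$\|h\|_2^2=\frac tD\sum_T\|f_T\|_2^2\le t\,(A/t)^2(1+n\mu)(t-1)|F|\le A^2|F|.$$

This proves (5).

Next, expand $f_{T,j}^4$. In at most $3n_T^2$ terms, every owner occurs an even number of times. Each other term reduces to a product over two or four distinct vertices. Hence

$$\frac1D\sum_jf_{T,j}^4\le(A/t)^4(3n_T^2+\mu n_T^4)\le4(A/t)^4n_T^2 .$$

Minkowski's inequality and $\sum_{T\in\mathcal T_i}n_T\le|F|$ now give (6). □

## 6 Theoretical Analysis

### 6.1 The Exact Accuracy–Sparsity Curve

Expectations in this section are over the training data, all random choices, and the test query.

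**Theorem 1.** *Fix $c>0$, $\eta\in(0,1)$, and $L\ge2$, and let $N=\lceil cr^2\rceil$.*

1. *A learner running in time $\mathrm{poly}(m,r)$ returns, on every Gaussian task, a linear ranker with at most $N$ features and expected value at least $V_u(c)-\eta$ for every monotone metric $u$.*
2. *Assume the Hypothesis, and let $r(m)\to\infty$ with $r^2$ in range. There is $C=C(c,\eta,L)$ such that every efficient learner with budget $N$ has, for infinitely many $m$, a Gaussian task with $\|w^*\|_0\le(\log m)^C$ on which its expected value is at most $V_u(c)+\eta$ for every monotone metric $u$.*

*The second statement holds even if the learner is given $\Sigma$ and the ideal scores of its training documents.*

Two centered Gaussians with correlation $\rho$ differ in sign with probability $\arccos(\rho)/\pi$. Taking $\rho^2=c/(1+c)$ shows that the limit for pairwise error is (1).

We need three lemmas before the proof.

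**Lemma 5 (Maurey sampling [4], [5]).** *Given $w$, one can sample $\hat w$ with $\mathbb E\hat w=w$, $\|\hat w\|_0\le N$, and $\|\hat w\|_1\le\|w\|_1$, such that*

$$\mathbb E\,(\hat w-w)^T\Sigma(\hat w-w)\le\|w\|_1^2/N$$

*for every positive semidefinite $\Sigma$ with diagonal entries at most one.*

**Proof.** For $w\ne0$, average $N$ independent vectors, each equal to $\|w\|_1\operatorname{sign}(w_j)e_j$ with probability $|w_j|/\|w\|_1$. Each has mean $w$ and squared $\Sigma$-norm at most $\|w\|_1^2$. □

**Lemma 6.** *Among all randomized rules that observe $O_i=\sqrt c\,s_i+\zeta_i$, sorting by $O_i$ maximizes the expectation of every monotone metric. Moreover, $V_u$ is nondecreasing, and*

$$|V_u(c)-V_u(c')|\le\tfrac12\sqrt L\,\big|\sqrt c-\sqrt{c'}\big|.\tag{7}$$

**Proof.** The posterior density of $s$ is proportional to $\prod_i\exp(\sqrt c\,O_is_i-(1+c)s_i^2/2)$. Suppose that an ordering puts $i$ before $j$ although $O_j>O_i$. The gain from exchanging them is nonnegative when $s_j>s_i$, and it changes sign when $s_i$ and $s_j$ are exchanged. Of these two score vectors, the one with $s_j>s_i$ has at least as large a posterior density. The expected gain is therefore nonnegative. Finitely many such exchanges sort the list.

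Monotonicity follows because a rule can add noise to its observations. The joint laws of $(s,O)$ for $c$ and $c'$ have Kullback–Leibler divergence $L(\sqrt c-\sqrt{c'})^2/2$, so Pinsker's inequality gives (7). □

**Lemma 7.** *Fix $\delta,\tau>0$. Let document $i$ have features*

$$x_{i,S}=\delta s_i+\tau\langle g_i,z_S\rangle\qquad(S\in\mathcal S),\tag{8}$$

*where the $g_i$ are independent standard Gaussian vectors. Suppose that a ranker always reads from each document a thin set of at most $N$ features of $\mathcal S$. Put $c'=\delta^2A^2N/\tau^2$. Then there is a randomized rule that sees only $(\sqrt{c'}s_i+\zeta_i)_{i\le L}$ and has the same output law as the ranker, for every $s\in\mathbb R^L$.*

**Proof.** For thin $F$, let $h_F$ be the solution of least norm to the equations in (5). It lies in the span of $\{z_S:S\in F\}$. Put $J(F)=\delta^2\|h_F\|_2^2/\tau^2$. By Lemma 4, $J(F)\le c'$ when $|F|\le N$.

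Observing the features $F$ of document $i$ is equivalent to observing the projection of $g_i+(\delta s_i/\tau)h_F$ onto this span. Their likelihood ratio against $s_i=0$ is therefore

$$\exp\big(s_iY_{i,F}-s_i^2J(F)/2\big),$$

where $Y_{i,F}$ is a linear function of the observed features.

Now consider the ranker's transcript, including its coins. Given the coins, the event that its final read sets are $F_1,\dots,F_L$ is determined by the feature values on those sets. On this event, the likelihood ratio of the transcript is the product of the ratios above.

Append to the transcript the observations $\sqrt{c'-J(F_i)}\,s_i+\zeta_i'$, with fresh standard Gaussians $\zeta_i'$. The likelihood ratio becomes

$$\exp\big(\langle s,Y\rangle-c'\|s\|_2^2/2\big)$$

for a statistic $Y\in\mathbb R^L$ of the enlarged transcript. This ratio integrates to one for every $s$, which identifies the moment generating function of $Y$. Thus $Y\sim\mathcal N(0,c'I)$ when $s=0$, and $Y\sim\mathcal N(c's,c'I)$ in general.

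The ratio depends on the transcript only through $Y$, so the conditional law of the transcript given $Y$ does not depend on $s$. The required rule multiplies its observations by $\sqrt{c'}$ and samples from this conditional law. □

**Proof of Theorem 1.** *Upper bound.* For a training pair, put $v=(x-x')/\sqrt2\sim\mathcal N(0,\Sigma)$ and $y=\operatorname{sign}\langle w^*,v\rangle$. Then $\mathbb E[yv]=\sqrt{2/\pi}\,\Sigma w^*$, so

$$\Psi(w):=(w-w^*)^T\Sigma(w-w^*)=\mathbb E\big(\langle w,v\rangle-\sqrt{\pi/2}\,y\big)^2+1-\pi/2 .$$

Let $\alpha>0$ be small. By entrywise concentration, $\mathrm{poly}(r,1/\alpha)\log(2m)$ pairs estimate this convex quadratic within $\alpha$ throughout the $\ell_1$ ball of radius $r$, with probability at least $1-\alpha$.

Use the Frank–Wolfe method to minimize the estimate, to accuracy $\alpha$, over the ball of radius $rc/(1+c)$. This ball contains $cw^*/(1+c)$, so the result satisfies $\Psi(w)\le(1+c)^{-2}+3\alpha$. Lemma 5 then gives

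$$\mathbb E\Psi(\hat w)\le\frac1{(1+c)^2}+\frac c{(1+c)^2}+3\alpha=\frac1{1+c}+3\alpha .$$

By Markov's inequality, a sample exceeds this bound by at most $\alpha$ with probability at least $\alpha/2$. Draw $O(\alpha^{-2})$ samples and keep the one with the smallest estimate. With overall probability at least $1-2\alpha$, it satisfies $\Psi(\hat w)\le1/(1+c)+6\alpha<1$.

The score $\langle\hat w,x\rangle$ is then jointly Gaussian with $s$, with correlation $\rho>0$ and

$$\rho^2\ge1-\Psi(\hat w)\ge\frac c{1+c}-6\alpha .$$

Its value is $V_u(\rho^2/(1-\rho^2))$. Lemma 6 completes the argument for sufficiently small $\alpha$.

*Lower bound.* Choose a rational $\alpha>0$ and an integer $t$ such that $\sqrt{Lc}\,((1+\alpha)A-1)<\eta$. Run Algorithm 1. Generate documents by (8), with

$$s_i\sim\mathcal N(0,1),\qquad\delta=\frac{1+\alpha}r,\qquad\tau=\sqrt{1-\delta^2}.$$

In time $\mathrm{poly}(m)$, the reduction can sample documents with their scores and compute their covariance.

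If the formula is satisfiable, (4) shows that $w^*=w^\circ/\delta$ satisfies $\langle w^*,x_i\rangle=s_i$ and $\|w^*\|_1\le r$. We then have a Gaussian task of sparsity at most $(\log m)^{9t}$. Set $C=9t$.

Suppose that a learner violates the second statement. For all large $m$, it then exceeds $V_u(c)+\eta$ on this task for some $u$. Let $\xi$ be the probability that, in one run of training and testing, the set of features of $\mathcal S$ read from some test document is not thin.

Modify the ranker so that it stops, with an arbitrary output, just before such a read. This changes its expected value by at most $\xi$. By Lemmas 6 and 7, the modified value is at most $V_u(c')$, where $c'\to(1+\alpha)^2A^2c$. By (7), this is at most $V_u(c)+\eta/2$ for large $m$. Therefore $\xi\ge\eta/2$.

We can now distinguish the two kinds of formula. Run training and testing $\lceil10/\eta\rceil$ times, enforcing the time bounds and the budget. Accept if some read set is not thin. A satisfiable formula is accepted with probability at least $2/3$. By Lemma 2, a far formula is accepted with probability $o(1)$. The running time is $2^{O(n^{1-\beta})}$, contradicting Lemma 1. □

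### 6.2 The Sharp Threshold for the Squared Hinge Loss

**Theorem 2.** *Fix $\eta\in(0,1)$.*

1. *Given $K$, $r\ge1$, and $\epsilon>0$, a randomized algorithm finds, with probability at least $2/3$, a vector $w$ with*

$$\|w\|_0\le\big\lceil(1+\eta)r^2/\epsilon\big\rceil,\qquad\Phi(w)\le\min_{\|v\|_1\le r}\Phi(v)+\epsilon .$$

   *Its running time is polynomial in the input size, $r$, and $1/\epsilon$.*

2. *Assume the Hypothesis. There are positive constants $C,r_1,\epsilon_1$, depending only on $\eta$, with the following property. Let $r(m)\ge r_1$ and $0<\epsilon(m)\le\epsilon_1$, with $r^2/\epsilon$ in range. No randomized polynomial-time algorithm finds, with probability at least $2/3$, a vector $w$ of any norm with*

$$\|w\|_0\le(1-\eta)r^2/\epsilon,\qquad\Phi(w)\le\min\Phi+\epsilon,$$

   *on every $K$ for which $\Phi$ has a global minimizer $w^*$ with $\|w^*\|_1\le r$ and $\|w^*\|_0\le(\log m)^C$.*

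**Proof.** *Upper bound.* Put $\alpha=\eta/(2+2\eta)$. Run FenchelRank to accuracy $\alpha\epsilon$, which takes at most $16r^2/(\alpha\epsilon)$ iterations [1, Theorem 1]. Apply Lemma 5 to its output $w$, with $N=\lceil(1+\eta)r^2/\epsilon\rceil$. Since

$$\Phi(\hat w)\le\Phi(w)+\langle\nabla\Phi(w),\hat w-w\rangle+\|K(\hat w-w)\|_2^2/p,$$

the expected excess over the constrained minimum is at most $\alpha\epsilon+\epsilon/(1+\eta)=(1-\alpha)\epsilon$. This excess is nonnegative, so a sample succeeds with probability at least $\alpha$. Keep the best of $O(1/\alpha)$ samples.

*The hard matrix.* Choose a rational $\alpha>0$ and an integer $t$ with $(1+\alpha)^2A^2(1-\eta)<1-\eta/2$. Put $\delta=(1+\alpha)/(2r)$, and run Algorithm 1.

Let $\omega=(i,j,\chi)$ have independent components. Here $i$ is uniform in $\{1,\dots,t\}$, $j$ is uniform in $\{1,\dots,D\}$, and $\chi$ assigns four-wise independent unbiased signs to the faces. Such signs have an explicit uniform sample space of polynomial size [20]. For $S\in\mathcal S$, define

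$$\nu_S(\omega)=\chi_{S^{(i)}}\,a_{S_i,j},\qquad X_S(\omega)=\delta+(1-\delta)\nu_S(\omega)\in[-1,1].$$

For each $\omega$, let $K$ contain three copies of the row $X(\omega)$ and one copy of $-X(\omega)$. Then

$$\Phi(w)=\tfrac34+\mathbb E\,\psi(\langle w,X\rangle),\qquad\psi(z)=\tfrac34(1-z)_+^2+\tfrac14(1+z)_+^2-\tfrac34 .$$

The function $\psi$ equals $(z-\frac12)^2$ on $[-1,1]$ and is $\frac12$-strongly convex. Hence $\psi(z)\ge(z-\frac12)^2/4$ everywhere. We obtain the Fenchel–Young bound

$$\psi(z)\ge y\big(z-\tfrac12\big)-y^2/4-y^4\qquad(y,z\in\mathbb R).\tag{9}$$

For $|y|\le1$, this follows from the tangent at $(1+y)/2$. For $|y|>1$, it follows from $y(z-\frac12)-\psi(z)\le y^2\le y^4$.

*Satisfiable formulas.* Every block of $\sum_Sw^\circ_Sz_S$ vanishes, so $\sum_Sw^\circ_S\nu_S(\omega)=0$ for every $\omega$. Thus $w^*=w^\circ/(2\delta)$ has $\langle w^*,X\rangle=1/2$ identically. It is a global minimizer, with $\Phi(w^*)=3/4$, $\|w^*\|_1\le r$, and $\|w^*\|_0\le(\log m)^{9t}$. Set $C=9t$.

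*Far formulas.* Put $N=(1-\eta)r^2/\epsilon$, and let $\|w\|_0\le N$. The part $F$ of the support of $w$ that lies in $\mathcal S$ is thin. Using Lemma 4, define

$$R(\omega)=t\sum_{T\in\mathcal T_i}\chi_Tf_{T,j}.$$

Pairwise independence and (5) give

$$\mathbb ER=0,\qquad\mathbb E[R\nu_S]=\langle h,z_S\rangle=1\quad(S\in F),\qquad\mathbb ER^2=\|h\|_2^2\le A^2N .$$

Four-wise independence and (6) give

$$\mathbb ER^4\le3t^4\,\mathbb E_{i,j}\Big(\sum_{T\in\mathcal T_i}f_{T,j}^2\Big)^2\le12A^4N^2 .$$

Put $\delta'=\delta/(1-\delta)$ and $Q=1+\delta'^2A^2N$. Take the dual variable $Y=(\delta'R-1)/Q$. Then $\mathbb E[YX_S]=0$ for every $S\in F$, and

$$\mathbb EY=-\frac1Q,\qquad\mathbb EY^2\le\frac1Q,\qquad\mathbb EY^4\le\frac{8(12\delta'^4A^4N^2+1)}{Q^4}\le\frac{96}{Q^2}.$$

Substituting $y=Y$ in (9) and taking expectations yields

$$\Phi(w)-\frac34\ge\frac1{4Q}-\frac{96}{Q^2}.$$

If $r_1$ is large enough, our choice of $\alpha$ and $t$ ensures that

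$$\frac{1-\eta}{4\epsilon}\le Q\le1+\frac{1-\eta/2}{4\epsilon}.$$

For sufficiently small $\epsilon_1$, it follows that

$$\Phi(w)-\frac34\ge\frac\epsilon{1-\eta/2+4\epsilon}-\frac{1536\,\epsilon^2}{(1-\eta)^2}>\epsilon .$$

Given an algorithm of the excluded kind, run it for its time bound. Accept if its output has at most $N$ nonzero coordinates and loss at most $3/4+\epsilon$. This distinguishes satisfiable from far formulas with bounded error in time $\mathrm{poly}(m)$, contradicting Lemma 1. □

### 6.3 Separable Data with Bounded Features

A *separable task* is a distribution of pairs $x^+,x^-\in[0,1]^m$ such that $\langle w^*,x^+-x^-\rangle\ge1$ always holds, for some $w^*$ with $\|w^*\|_1\le r$. On any training set from such a task, FenchelRank orders 99 percent of the pairs correctly with $O(r^2)$ features. A test pair is presented in random order.

**Theorem 3.** *Assume the Hypothesis. Fix $\eta\in(0,1)$, and let $r(m)\ge4$ with $r^2$ in range. Every efficient learner with budget*

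$$N=\Big\lfloor\frac{\eta^2r^2}{10^4\log m}\Big\rfloor$$

*has, for infinitely many $m$, a separable task with $\|w^*\|_0\le(\log m)^{18}$ on which its expected pairwise accuracy is at most $1/2+\eta$.*

**Proof.** Take $t=2$, so that $A=4$. Put $\delta=1/r$ and $\tau=(96\log m)^{-1/2}$. For $S\in\mathcal S$, let

$$x^\pm_S=\tfrac12\pm\delta+\tau\langle g^\pm,z_S\rangle .$$

Condition on every noise term having magnitude at most $1/4$. This event fails with probability at most $4m\exp(-1/(32\tau^2))=4m^{-2}$. The conditioned data lie in $[0,1]^m$ and can be sampled by rejection. For a satisfiable formula, $w^*=rw^\circ/2$ has margin exactly one and the required norm and sparsity.

Removing the conditioning from the test pair changes accuracy by at most $4m^{-2}$. Lemma 7 then applies with $s=\pm(1,-1)$ and

$$c'=1536N\log m/r^2\le0.16\eta^2 .$$

A rule that observes $\sqrt{c'}s+\zeta$ has accuracy at most $1/2+\sqrt{c'}\le1/2+0.4\eta$, by Pinsker's inequality. For large $m$, a learner with accuracy above $1/2+\eta$ must therefore read a set that is not thin with probability at least $\eta/2$. The test in the proof of Theorem 1 again contradicts Lemma 1. □

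## 7 Discussions

The upper bounds do not use the existence of a sparse optimum. In the settings of Theorems 1 and 2, that promise therefore gives an efficient learner no asymptotic gain in its worst-case guarantee. This remains true when the budget is as large as $\exp((\log m)^{1-\gamma})$, far above the polylogarithmic size of the optimum.

Some complexity assumption is unavoidable. Exhaustive search solves the promise problem of Theorem 2 in quasipolynomial time. That problem is therefore not NP-hard unless NP has quasipolynomial-time algorithms.

The results have three limits.

1. They concern the worst case. The hard features have strong linear dependencies, so the theorems do not conflict with recovery guarantees under restricted eigenvalue conditions or with the experiments in [1].
2. They bound the number of features read at prediction time. They give no sample complexity lower bound for rankers that read every feature.
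3. The exact curve for nonlinear rankers is proved for Gaussian features. For bounded features, the exact constant is proved for linear rankers, and Theorem 3 loses a factor of $\log m$.

We do not know whether the same exact limits hold for constant sparsity or for $r=m^{\Omega(1)}$.

## 8 Conclusion

We studied how much accuracy is lost when the number of features is replaced by the $\ell_1$ norm. Under randomized Almost-ETH and in the stated range, efficient learners cannot recover this loss in the worst case, even when a polylogarithmically sparse optimum exists. With Gaussian features, $cr^2$ reads are worth exactly one observation of the ideal score at signal-to-noise ratio $c$. For the FenchelRank objective, the threshold is $r^2/\epsilon$ features. Solving the $\ell_1$ problem and rounding its solution attains both limits.
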